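# Large Deviations of Gaussian Extrema in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Hofstad and Honnappa found the logarithmic probability that both component-wise maxima of $n$ i.i.d. bivariate Gaussian vectors exceed levels of order $a_n$, for $a_n=\sqrt{\log n}$ and for $a_n\gg\sqrt{\log n}$. We determine how fast the dimension $d$ may grow. For levels that exceed the typical maximum by a fixed multiple of $a_n$, the $d$-dimensional form of their limits holds uniformly over all correlation matrices if and only if $\log d=o(a_n^2)$. It is the lower bound that breaks down. The upper bound persists for $d\le\exp(n^{o(1)})$ at the first scale, and in every dimension at the second.

The last statement follows from a tail inequality for the min-max of an arbitrary centered Gaussian array, in which $d$ does not appear. We construct arrays, with dependent samples, that asymptotically attain its exponent.

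## 1. Introduction

Van der Hofstad and Honnappa [8] study the maximal congestion at two stations of a queueing network through the extremes of bivariate Gaussians, and they expect their analysis to extend to more stations. In a large network, the number of stations need not be small compared with the number of observations. We ask how large it can be.

Let $Z_1,Z_2,\ldots$ be i.i.d. centered Gaussian vectors in $\mathbb R^d$ with unit variances and a possibly singular correlation matrix $\Sigma$. Let $\bar Z_n$ be the component-wise maximum of the first $n$. Choose unit vectors $v_j\in\mathbb R^r$ with $\Sigma_{jk}=\langle v_j,v_k\rangle$. For $u\in(0,\infty)^d$, the cost of letting one index serve all coordinates in $B\subseteq[d]$ is
$$I_B(u)=\inf\big\{\tfrac12|h|^2:\langle h,v_j\rangle\ge u^{(j)}\text{ for all }j\in B\big\}.$$
The choice between one and two indices in [8] becomes a choice among the partitions $\pi$ of $[d]$:
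$$J(u)=\max_\pi\sum_{B\in\pi}\big(1-I_B(u)\big),\qquad I_n(u)=\min_{|\pi|\le n}\sum_{B\in\pi}I_B(u).\tag{1}$$
For $d=2$ these are the rate functions of [8].

Fix $u_0>0$. A statement holds *uniformly up to dimension $d_n$* if it holds uniformly over $d\le d_n$, all $\Sigma$, and all $u\in[u_0,\infty)^d$. There are two regimes.

**Case 1: The right scale.** Here $a_n=\sqrt{\log n}$ and $u_0>\sqrt2$, and we put
$$R_n=\frac{\log\mathbb P(\bar Z_n>a_nu)}{a_n^2J(u)}.$$
Theorem 1 shows that $R_n\to1$ uniformly up to dimension $d_n$ if and only if $\log d_n=o(\log n)$. It also shows that $R_n\ge1-o(1)$, which is the upper bound on the probability, holds for $d_n\le\exp(n^{o(1)})$. This range is far beyond a union bound over the $n^d$ assignments of coordinates to indices.

**Case 2: Larger scales.** Here $a_n\gg\sqrt{\log n}$ and $u_0>0$, and we put
$$R_n=\frac{-\log\mathbb P(\bar Z_n>a_nu)}{a_n^2I_n(u)}.$$
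Theorem 2 shows that the exact condition is again $\log d_n=o(a_n^2)$, and that the upper bound needs no condition on the dimension.

That upper bound does not use independence of the samples. For any centered Gaussian array $(Z_{ij})_{i\le n,\,j\le d}$ with variances at most one, $n\ge2$ and $y>1$, Theorem 3 gives
$$\mathbb P\Big(\min_j\max_iZ_{ij}>y\sqrt{2\log n}\Big)\le n^{-2\mathcal I\psi(y)},\qquad\psi(y)=y^2-4y+3+2\log y.\tag{2}$$
Here $\mathcal I$ is the large deviation rate of the array, defined in (12).

For independent samples in fixed dimension, (1) shows that asymptotically the best function in place of $\psi$ is $y^2-1$. Gaussian concentration might suggest $(y-1)^2$ in general. Both are larger than $\psi(y)$, which vanishes to third order at $y=1$. Nevertheless, Theorem 4 shows that $\psi(y)$ *cannot be increased for any* $y>1$. The examples have dependent samples and a dimension polynomial in $n$.

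**Related Literature.** For fixed $d$, a right-scale formula in terms of partitions is announced in the erratum to Honnappa, Pasupathy and Jaiswal [9], with the proof deferred. We do not claim the form of (1) as new. The event that one observation exceeds all the levels is studied for Gaussian processes in [4].

Two classical bounds follow from Gaussian isoperimetry [10]. Concentration bounds the probability in (2) by $n^{-(y-1)^2}$, which does not see $\mathcal I$. Enlarging the set on which all $|Z_{ij}|\le\sqrt{2\log(4nd)}$ gives the bound $\exp(-\mathcal I(b-\sqrt{2\log(4nd)})_+^2)$ at level $b$. This is empty once $\log d\ge b^2/2$. The theory of nonlinear large deviations [2, 3, 5] likewise pays for the complexity of the set of gradients, which here grows with $d$. Gordon's theorem [7] compares min-max probabilities of two arrays, but does not involve the rate.

Our upper bounds use an extremal tilt of the conditioned measure. Obtaining regularity from an extremal conditioning is familiar from spread families [1], and Eldan's measure decompositions [6] have a similar purpose. The integral in the proof of Theorem 3 resembles the Föllmer representation of entropy [11]. One step in Section 2 is the Gaussian rounding used in semidefinite optimization [12].

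We do not know whether the restriction $d_n\le\exp(n^{o(1)})$ is needed for the upper bound in Case 1.

**Notations and Setting.** Inequalities between vectors are component-wise, and $\ell=\log n$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\gamma$ for standard Gaussian measure, and $\Phi=1-\bar\Phi$ for the normal distribution function. We realize $Z_i^{(j)}=\langle x_i,v_j\rangle$, where $x$ is a standard Gaussian $n\times r$ matrix with rows $x_i$. The matrix $e_i\otimes g$ has $i$-th row $g$ and all other rows zero.

We use two consequences of Jensen's inequality. If $\nu$ has relative entropy $H$ with respect to $\gamma$, then
$$\mathbb E_\nu f\le H+\log\int e^f\,d\gamma.\tag{3}$$
If $\theta>0$ and $\mathbb Ee^{\theta X_i}\le e^c$ for $i\le m$, then
$$\mathbb E\max_iX_i\le(c+\log m)/\theta.\tag{4}$$

## 2. Right Scale Asymptote

We begin with the lower bound and the example that limits it. These two lemmas cover both cases.

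**Lemma 1 (Lower bound below the threshold).** *In either case, if $\log d_n=o(a_n^2)$, then $R_n\le1+o(1)$ uniformly up to dimension $d_n$.*

*Proof.* Put $\varepsilon=\sqrt{2\log(4d_n)}/(a_nu_0)=o(1)$. The symmetric set
$$C=\{z\in\mathbb R^r:|\langle z,v_j\rangle|<\varepsilon a_nu_0\text{ for all }j\}$$
has measure at least $1/2$. By symmetry, $\gamma(C+z)\ge e^{-|z|^2/2}\gamma(C)$. If $h$ attains $I_B(u)$, then a row in $C+(1+\varepsilon)a_nh$ exceeds all the levels in $B$. This has probability at least
$$q_B=\tfrac12e^{-(1+\varepsilon)^2a_n^2I_B(u)}.$$
Since $I_B(u)\ge u_0^2/2$, we have $nq_B\le1$ for large $n$.

Take an optimal partition in (1), with $k$ blocks. In both cases $k\le n$ for large $n$. Reserving $\lfloor n/k\rfloor$ rows for each block gives
$$\mathbb P(\bar Z_n>a_nu)\ge\prod_{B\in\pi}\tfrac12\lfloor n/k\rfloor q_B.$$
In Case 2, use $\lfloor n/k\rfloor\ge1$. In Case 1, use $\lfloor n/k\rfloor=n^{1-o(1)}$ and $I_B(u)-1\ge(1-2/u_0^2)I_B(u)$. ∎

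**Lemma 2 (Failure at the threshold).** *In either case, fix $\delta>0$ and let $d=\lceil e^{\delta a_n^2}\rceil$. Let all off-diagonal correlations be $1/2$, and let $u=(u_0,\ldots,u_0)$. Then $\liminf R_n>1$.*

*Proof.* Write $Z_i^{(j)}=(Y_i+Y_{ij})/\sqrt2$ with independent standard normal variables. Raising only the common variable shows that $I_{[d]}(u)\le u_0^2$. Hence $-J(u)\le u_0^2-1$ and $I_n(u)\le u_0^2$.

Put $b=\sqrt2u_0a_n$ and $\phi(z)=-\log\Phi(b-z)$. Given $(Y_i)$, the coordinates fail to exceed their levels independently, each with probability $e^{-\Xi}$, where $\Xi=\sum_i\phi(Y_i)$. If $\Xi\le\frac12\log d$, the conditional probability that none fails is at most $e^{-\sqrt d}$.

Let $\Xi_0$ be the part of $\Xi$ that comes from indices with $Y_i\le b$. Its terms are at most $\min\{1,2\bar\Phi(b-Y_i)\}$, so $\mathbb E\Xi_0\le2n\bar\Phi(u_0a_n)\le1$ for large $n$. By independence, $\mathbb Ee^{\theta\Xi_0}\le\exp(e^\theta)$ for $\theta>0$. Taking $\theta=12u_0^2/\delta$ gives
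$$\mathbb P\big(\Xi_0>\tfrac14\log d\big)=O\big(e^{-3u_0^2a_n^2}\big).$$

Suppose that $\Xi>\frac12\log d$ and $\Xi_0\le\frac14\log d$. Then either two of the $Y_i$ exceed $b$, or one has $\phi(Y_i)>\frac14\log d$. The latter implies $Y_i>b+\frac12\sqrt{\log d}$, because $\phi(b+z)\le z^2$ for large $z$. Altogether,
$$\mathbb P(\bar Z_n>a_nu)\le n^2e^{-2u_0^2a_n^2}+ne^{-(u_0^2+\delta/8)a_n^2}+O\big(e^{-3u_0^2a_n^2}\big).$$
In both cases, every term has an exponential rate strictly larger than the above bound on $-J(u)$ or $I_n(u)$. ∎

We turn to the upper bound in Case 1. Fix $0<t<1/2$ with $6t<u_0-\sqrt2$. In the rest of this section, asymptotic estimates depend only on $t$ and $u_0$. Put
$$w_j=\frac{u_0}{u^{(j)}}v_j,\qquad b=u_0\sqrt\ell,\qquad A=\{x:\max_i\langle x_i,w_j\rangle>b\text{ for all }j\}.$$
Then $|w_j|\le1$ and $A=\{\bar Z_n>a_nu\}$. For $n\ge2$ this open set is nonempty, so $D=-\log\gamma(A)$ is finite.

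Say that $h\in\mathbb R^r$ *covers* $j$ if $\langle h,w_j\rangle\ge b$. If a finite family of vectors covers every coordinate, then grouping the coordinates by a covering vector gives
$$-\ell J(u)\le\sum_h\big(\tfrac12|h|^2-\ell\big)_+.\tag{5}$$
We shall construct such a family with cost not much larger than $D$. We find it by fitting to $A$ the best description of the form "a fixed matrix, plus a list of vectors placed in unknown rows".

A *model* consists of an $n\times r$ matrix $m$, an integer $K\ge0$, vectors $g_1,\ldots,g_K\in\mathbb R^r$, and probability vectors $p_1,\ldots,p_K$ on $[n]$. A *placement* $\iota\in[n]^K$ gives the matrix $\Theta=m+\sum_ke_{\iota_k}\otimes g_k$ and the score
$$S(x,\iota)=\langle\Theta,x\rangle-\tfrac12|\Theta|^2-\sum_{k=1}^K\Big(\ell+t\sqrt\ell\,|g_k|-t\log p_k(\iota_k)\Big).$$
Put $S(x)=\max_\iota S(x,\iota)$ and $F=\log\int_Ae^{tS(x)}\,d\gamma$.

Summing over placements and using $\sum_ip_k(i)^t\le n^{1-t}$ gives
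$$\log\int e^{S}\,d\gamma\le-t\Big(K\ell+\sqrt\ell\sum_k|g_k|\Big).\tag{6}$$
By Jensen's inequality, $F$ is at most $t$ times the right-hand side. The model with $m=0$ and $K=0$ has $F=-D$. Thus $K$ and the $g_k$ are bounded among the models with $F\ge-D$. On this range, $F$ is continuous for each $K$ and tends to $-\infty$ as $|m|\to\infty$. So some model maximizes $F$, and we fix one.

Let $\nu$ have density $\mathbb 1_Ae^{tS-F}$ with respect to $\gamma$, and let $\iota=\iota(x)$ be a measurable maximizing placement. Write $W=x-\Theta$ for the residual and $q=n^{-t}$. For the rest of this section, $\mathbb E$ denotes expectation under $\nu$.

**Lemma 3 (Properties of the optimal model).**

1. *We have $K\ell\le D/t^2$. The relative entropy $H$ of $\nu$ satisfies $H\le D/(1-t)$, and $|\mathbb Ex|^2\le2H$.*
2. *The law of $\iota_k$ is $p_k$. For all functions $f_k:[n]\to\mathbb R$,*
$$\log\mathbb E\exp\Big(t^2\sum_kf_k(\iota_k)\Big)\le t^2\sum_k\log\sum_ip_k(i)e^{f_k(i)}.$$
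3. *We have $p_k(i)\le q$ and $|g_k|\le\sqrt\ell/t^2$. Also $\nu(\iota_k=\iota_{k'})\le q$ for $k\ne k'$.*
4. *We have $\mathbb EW=0$, and $\mathbb E\langle\Pi g_k,W_{\iota_k}\rangle\ge0$ for every orthogonal projection $\Pi$.*
5. *Let $|w|\le1$. For each $i$ and each $k$, the events $\{\langle W_i,w\rangle\ge2t\sqrt\ell\}$ and $\{\langle W_{\iota_k},w\rangle\ge2t\sqrt\ell\}$ have $\nu$-probability at most $n^{-t^3/2}$. Moreover,*
$$\nu\Big(\max_i\langle W_i,w\rangle\ge(\sqrt2+3t)\sqrt\ell\Big)\le n^{-t^2}.$$

*Proof.* The bound on $K$ follows from (6) and $F\ge-D$. By (3) and (6), $\mathbb ES\le H$, so $H=t\mathbb ES-F\le tH+D$. Applying (3) to $f(x)=\langle\mathbb Ex,x\rangle$ completes part 1.

The other parts follow from maximality. If another model has score at least $S(x)+\Delta(x)$, then $\mathbb Ee^{t\Delta}\le1$. In particular $\mathbb E\Delta\le0$, and an event on which the new model gains at least a constant $\Delta_0$ has probability at most $e^{-t\Delta_0}$. Note also that adding a matrix $V$ to $\Theta$ changes $\langle\Theta,x\rangle-\frac12|\Theta|^2$ by $\langle V,W\rangle-\frac12|V|^2$.

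For part 2, replace each $p_k$ by the normalization of $p_ke^{f_k}$. This gives the inequality. Its first-order expansion at $f=0$ identifies the law of $\iota_k$.

For part 3, delete $g_k$ and add it to row $i$ of $m$. On $\{\iota_k=i\}$ this gains at least $\ell+t\sqrt\ell|g_k|$. Therefore
$$p_k(i)\le\exp\big(-t\ell-t^2\sqrt\ell\,|g_k|\big).$$
Since some $p_k(i)$ is at least $1/n$, the first two bounds follow. Next, replace $g_k$ and $g_{k'}$ by the single vector $g_k+g_{k'}$, with distribution $p_k$. On $\{\iota_k=\iota_{k'}\}$ this gains at least $\ell$.

For part 4, perturb $m$ in an arbitrary direction, or replace $g_k$ by $g_k-\varepsilon\Pi g_k$, which does not increase its norm. Then use $\mathbb E\Delta\le0$ and let the perturbation tend to zero.

For part 5, add $t\sqrt\ell\,w$ to $m_i$ or to $g_k$. On the corresponding event this gains at least $(2-\frac12-1)t^2\ell$. Finally, add the new vector $\sqrt{2\ell}\,w$, with the uniform distribution, and place it in a row that maximizes $\langle W_i,w\rangle$. On the last event this gains at least
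$$\big(2+3\sqrt2t-1-1-\sqrt2t-t\big)\ell\ge t\ell.\qquad∎$$

Several vectors may be placed in the same row; indeed, $K$ may be much larger than $n$. The next lemma controls their interaction. Put
$$\xi_k=e_{\iota_k}-p_k\in\mathbb R^n,\qquad\Gamma_{kk'}=\mathbb E\langle\xi_k,\xi_{k'}\rangle,\qquad\eta=n^{-t/5},\qquad\zeta=n^{-t/6}.$$

**Lemma 4 (Placements interact weakly).** *Let $n$ be large. Let $c\in\mathbb R^K$ and $C>0$ satisfy $|c|\le C$, and put $T=\{k:|c_k|>\eta C\}$. Then*
$$\mathbb E\Big\|\sum_kc_k\xi_k-\sum_{k\in T}c_ke_{\iota_k}\Big\|_\infty\le\zeta C.\tag{7}$$
*Furthermore, $|\Gamma-\mathrm{Id}|\le3\zeta\sqrt K$.*

*Proof.* Fix $i$ and a sign. Apply Lemma 3(2) with $f_k=0$ for $k\in T$, and
$$f_k=\pm\frac{c_k}{\eta C}\big(\mathbb 1_{\{i\}}-p_k(i)\big)\qquad\text{for }k\notin T.$$
These functions are centered under $p_k$ and bounded by one. Their variances sum to at most $q/\eta^2\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
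$$\mathbb E\exp\Big(\pm\frac{t^2}{\eta C}\sum_{k\notin T}c_k\xi_k(i)\Big)\le e.$$
By (4), $\mathbb E\|\sum_{k\notin T}c_k\xi_k\|_\infty\le\eta Ct^{-2}(1+\log2n)$. Also $\sum_{k\in T}|c_k|\le C/\eta$, so $\|\sum_{k\in T}c_kp_k\|_\infty\le qC/\eta$. This proves (7).

Now fix $k$, and take a unit vector $c$ with $c_k=0$. Since each $\xi_{k'}$ is centered, (7) with $C=1$ and Lemma 3(3) give
$$\Big|\sum_{k'}\Gamma_{kk'}c_{k'}\Big|=\Big|\mathbb E\sum_{k'}c_{k'}\xi_{k'}(\iota_k)\Big|\le\zeta+q/\eta\le2\zeta.$$
Also $|\Gamma_{kk}-1|=|p_k|^2\le q$. Thus every row of $\Gamma-\mathrm{Id}$ has norm at most $3\zeta$. ∎

Let $M=\mathbb E\Theta=\mathbb Ex$, so that $\Theta=M+\sum_k\xi_k\otimes g_k$. Define
$$Q=\sum_iM_iM_i^{\mathsf T}+\sum_kg_kg_k^{\mathsf T},\qquad s=n^{t^3/10}.$$
By Lemma 3, $\operatorname{tr}Q=O(D)$. Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalue at most $s^2\ell$. The rows $M_i$ and the vectors $\Pi g_k$ will form the main part of our family.

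**Lemma 5 (Cost of the family).** *We have*
$$\tfrac12|M|^2+\sum_k\big(\tfrac12|\Pi g_k|^2-\ell\big)_+\le\frac{D}{1-t}+o(D).\tag{8}$$

*Proof.* The matrix $G_{kk'}=\langle\Pi g_k,\Pi g_{k'}\rangle$ has operator norm at most $s^2\ell$, so $|G|\le s^2\ell\sqrt K$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_{k,k'}\big|(\Gamma-\mathrm{Id})_{kk'}G_{kk'}\big|\le3\zeta s^2K\ell=o(D).\tag{9}$$

Let $L=\{k:|\Pi g_k|^2\ge2\ell\}$ and $\Theta'=M+\sum_{k\in L}\xi_k\otimes\Pi g_k$. This matrix takes at most $n^{|L|}$ values, and $\int e^{\langle V,x\rangle-|V|^2/2}d\gamma=1$ for each value $V$. Hence (3) gives
$$\mathbb E\big[\langle\Theta',x\rangle-\tfrac12|\Theta'|^2\big]\le H+|L|\ell.\tag{10}$$
Substitute $x=\Theta+W$. By Lemma 3(4), $\mathbb E\langle\Theta',W\rangle\ge0$. By (9), both $\mathbb E\langle\Theta',\Theta\rangle$ and $\mathbb E|\Theta'|^2$ equal
$$|M|^2+\sum_{k\in L}|\Pi g_k|^2+o(D).$$
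Inserting this into (10) proves (8). ∎

**Lemma 6 (The family nearly covers).** *Let $n$ be large and $w_j^{\mathsf T}Qw_j\le s\ell$. Then one of the vectors $M_i$ or $\Pi g_k$ has inner product at least $(u_0-6t)\sqrt\ell$ with $w_j$.*

*Proof.* Write $w=w_j$, $\mu_i=\langle M_i,w\rangle$ and $c_k=\langle g_k,w\rangle$, so that $|\mu|^2+|c|^2\le s\ell$. Apply Lemma 4 with $C=\sqrt{s\ell}$. We obtain $|T|\le\eta^{-2}$ and
$$\langle x_i,w\rangle=\mu_i+\sum_{k\in T}c_k\mathbb 1_{\{\iota_k=i\}}+\epsilon_i+\langle W_i,w\rangle,\qquad\mathbb E\|\epsilon\|_\infty\le\zeta\sqrt{s\ell}.\tag{11}$$
The sets $U=\{i:\mu_i>t\sqrt\ell\}$ and $V=\{k\in T:c_k>t\sqrt\ell\}$ each have at most $s/t^2$ elements. Consider four events:

- $\|\epsilon\|_\infty\le t\sqrt\ell$. This fails with probability at most $\zeta\sqrt s/t$.
- The rows $\iota_k$, $k\in T$, are distinct and lie outside $U$. This fails with probability at most $\eta^{-4}q+\eta^{-2}qs/t^2$.
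- $\langle W_i,w\rangle<2t\sqrt\ell$ for all $i\in U\cup\{\iota_k:k\in V\}$. This fails with probability at most $2st^{-2}n^{-t^3/2}$.
- $\max_i\langle W_i,w\rangle<(\sqrt2+3t)\sqrt\ell$. This fails with probability at most $n^{-t^2}$.

All four bounds tend to zero. Since $\nu(A)=1$, some $x\in A$ lies in all four events.

Suppose that all $\mu_i$ and $c_k$ are at most $(u_0-5t)\sqrt\ell$. For a row in $U\cup\{\iota_k:k\in V\}$, (11) gives $\langle x_i,w\rangle\le(u_0-t)\sqrt\ell$. For any other row it gives $\langle x_i,w\rangle\le(\sqrt2+6t)\sqrt\ell$. Both bounds are below $b$, which contradicts $x\in A$. So some $\mu_i$ or $c_k$ exceeds $(u_0-5t)\sqrt\ell$.

Finally, $|w-\Pi w|^2\le w^{\mathsf T}Qw/(s^2\ell)\le1/s$. Replacing $g_k$ by $\Pi g_k$ therefore changes $c_k$ by at most $t^{-2}\sqrt{\ell/s}\le t\sqrt\ell$. ∎

We can now prove the main theorem for this scale.

**Theorem 1 (Range of dimensions at the right scale).** *Let $a_n=\sqrt{\log n}$ and $u_0>\sqrt2$.*

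*(a) $R_n\to1$ uniformly up to dimension $d_n$ if and only if $\log d_n=o(\log n)$.*

*(b) If $d_n\le\exp(n^{o(1)})$, then $R_n\ge1-o(1)$ uniformly up to dimension $d_n$.*

*Proof.* Part (a) follows from (b), Lemma 1, and Lemma 2 applied along a subsequence. We prove (b).

Among the vectors $M_i$ and $\Pi g_k$, keep those of norm at least $(u_0-6t)\sqrt\ell$, and multiply them by $\lambda=u_0/(u_0-6t)$. By Lemma 6, they cover every $j$ with $w_j^{\mathsf T}Qw_j\le s\ell$. The ratio $(\lambda^2z-\ell)/(z-\ell)$ decreases in $z>\ell$. By Lemma 5, their contribution to (5) is therefore at most
$$\frac{u_0^2-2}{(u_0-6t)^2-2}\Big(\frac D{1-t}+o(D)\Big).$$

For the remaining coordinates, sample $N=\lceil7\log(3d)\rceil$ independent centered Gaussian vectors with covariance $u_0^2Q/s$. Each covers a given remaining coordinate with probability at least $\bar\Phi(1)>1/7$. So together they cover all remaining coordinates with probability at least $2/3$. With probability at least $1/2$, their squared norms sum to at most
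$$2Nu_0^2\operatorname{tr}Q/s=O\big(D\log(3d)/s\big)=o(D).$$
The last step is the only use of the restriction on $d$. Some outcome has both properties, and we add it to the family.

Since $R_n=D/(-\ell J(u))$, inequality (5) now gives, uniformly,
$$R_n\ge(1-t)\frac{(u_0-6t)^2-2}{u_0^2-2}-o(1).$$
Let $n\to\infty$ and then $t\downarrow0$. ∎

## 3. Large-scale Asymptote and a Dimension-free Bound

At larger scales the upper bound holds in every dimension.

**Theorem 2 (Range of dimensions at larger scales).** *Let $a_n\gg\sqrt{\log n}$ and $u_0>0$.*

*(a) $R_n\to1$ uniformly up to dimension $d_n$ if and only if $\log d_n=o(a_n^2)$.*

*(b) For large $n$, and for all $d$, $\Sigma$ and $u\in[u_0,\infty)^d$,*
$$R_n\ge1-\frac{4\sqrt{2\log n}}{u_0a_n}.$$

We deduce this from a statement about general arrays. Write a centered Gaussian array as $Z_{ij}=\langle x,z_{ij}\rangle$, where $x$ is a standard Gaussian vector. Its rate is
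$$\mathcal I=\inf\big\{\tfrac12|h|^2:\min_{j\le d}\max_{i\le n}\langle h,z_{ij}\rangle\ge1\big\}.\tag{12}$$
For a fixed array, $\mathcal I=-\lim_{b\to\infty}b^{-2}\log\mathbb P(\min_j\max_iZ_{ij}>b)$. The function in (2) has the representation
$$\psi(y)=\int_0^1\big(y-\tau^{-1/2}\big)_+^2\,d\tau,\qquad y\ge1.\tag{13}$$

**Theorem 3 (Dimension-free tail bound).** *Let $n\ge2$, $d\ge1$ and $y>1$. Every centered Gaussian array with variances at most one satisfies*
$$\mathbb P\Big(\min_{j\le d}\max_{i\le n}Z_{ij}>y\sqrt{2\log n}\Big)\le n^{-2\mathcal I\psi(y)}.$$

**Theorem 4 (The exponent is optimal).** *Fix $y>1$ and $\varepsilon>0$. There is an $N$ such that, for all large $n$, some centered Gaussian array with unit variances, $d\le n^N$ and $\mathcal I<\infty$ satisfies*
$$\mathbb P\Big(\min_{j\le d}\max_{i\le n}Z_{ij}>y\sqrt{2\log n}\Big)\ge n^{-2\mathcal I(\psi(y)+\varepsilon)}.$$
*The samples $(Z_{ij})_{j\le d}$, $i\le n$, of this array are not required to be independent.*

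Throughout the proofs, $\omega=\sqrt{2\log n}$.

*Proof of Theorem 3.* Let $A$ be the event. We may assume $\gamma(A)>0$, in which case $\mathcal I<\infty$ by homogeneity. Put $D=-\log\gamma(A)$ and, for $\lambda>1$,
$$\Lambda(\theta)=\log\int_Ae^{\langle\theta,x\rangle}\,d\gamma,\qquad F(\lambda)=\max_\theta\Big\{\Lambda(\theta)-\frac\lambda2|\theta|^2\Big\}.$$
Since $\Lambda(\theta)\le|\theta|^2/2$, the maximum is attained at some $\theta_\lambda$, and $-D\le F(\lambda)\le0$.

**The extremal tilt is subgaussian.** Let $\nu$ have density proportional to $\mathbb 1_Ae^{\langle\theta_\lambda,x\rangle}$ with respect to $\gamma$, and put $h=\lambda\theta_\lambda$. Comparing $\theta_\lambda$ with $\theta_\lambda+z$ gives
$$\log\mathbb E_\nu e^{\langle z,x-h\rangle}=\Lambda(\theta_\lambda+z)-\Lambda(\theta_\lambda)-\langle z,h\rangle\le\frac\lambda2|z|^2$$
for every $z$. By (4), for each $j$,
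$$\mathbb E_\nu\max_i\langle x-h,z_{ij}\rangle\le\omega\sqrt\lambda.$$

**Its center meets every constraint.** Under $\nu$, we have $\max_i\langle x,z_{ij}\rangle>y\omega$ almost surely. Hence
$$\max_i\langle h,z_{ij}\rangle\ge\omega(y-\sqrt\lambda)\qquad\text{for every }j.$$
The vector $h$ is deterministic, so no union bound over $j$ is needed. By (12) and homogeneity,
$$\tfrac12\lambda^2|\theta_\lambda|^2\ge\mathcal I\omega^2(y-\sqrt\lambda)_+^2.$$

**Integrating over the penalty.** The function $F$ is convex, and $F'(\lambda)=-|\theta_\lambda|^2/2$ wherever it is differentiable. Therefore
$$D\ge\int_1^\infty-F'(\lambda)\,d\lambda\ge\mathcal I\omega^2\int_1^\infty(y-\sqrt\lambda)_+^2\,\frac{d\lambda}{\lambda^2}=\mathcal I\omega^2\psi(y),$$
by (13) with $\tau=1/\lambda$. ∎

*Proof of Theorem 2.* Apply Theorem 3 with $z_{ij}=e_i\otimes(u_0v_j/u^{(j)})$ and $y=u_0a_n/\omega$. Then $\mathcal I=I_n(u)/u_0^2$, and so $R_n\ge\psi(y)/y^2\ge1-4/y$. This proves (b). Part (a) follows from (b) and Lemmas 1 and 2. ∎

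*Proof of Theorem 4.* We use $N$ columns of independent normal variables, and ask for one high entry in each column. Each coordinate of the array comes with a short list of guesses for the positions of these entries. Correct guesses contribute to the coordinate through a small coefficient, and the first entry that was not guessed supplies the rest. A deterministic vector cannot imitate this cheaply, because some list contains all of its large entries.

**The array.** Choose $\alpha>0$ with $\alpha(y+\alpha)<1$. Put $N=\lceil\alpha^{-4}\rceil$ and $n'=\lfloor n/2^N\rfloor$. Let $x=(x_{i,c})_{i\le n',\,c\le N}$ be standard Gaussian, and let $e_{i,c}$ be the coordinate vectors. Starting from $E_0=0$, define
$$y_c=\max\big\{1,\ y+\alpha-\alpha\sqrt{E_{c-1}}\big\},\qquad E_c=E_{c-1}+y_c^2.$$
The heights $y_c$ are non-increasing and lie in $[1,y+\alpha]$.

The array has one coordinate $j=L$ for each set $L\subseteq[n']\times[N]$ with $|L|<N$. Thus $d\le n^N$ for large $n$. Call $(i_1,\ldots,i_c)$ *admissible* for $L$ if $(i_k,k)\in L$ for all $k<c$, and $(i_c,c)\notin L$. To such a sequence attach the unit vector $z=e_{i_1,1}$ if $c=1$, and
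$$z=\frac{\alpha}{\sqrt{E_{c-1}}}\sum_{k<c}y_ke_{i_k,k}+\sqrt{1-\alpha^2}\,e_{i_c,c}\qquad\text{if }c>1.$$
An admissible sequence is determined by a subset of $L$ and the index $i_c$. So there are at most $2^Nn'\le n$ of them. List their vectors, with repetitions if necessary, as $z_{1L},\ldots,z_{nL}$.

**The rate is large.** Suppose that $|h|<(1-\alpha)/\alpha$. The set $L=\{(i,c):h_{i,c}\ge\alpha\}$ has fewer than $\alpha^{-4}$ elements, so it is one of the coordinates. Every vector attached to it satisfies $\langle h,z\rangle\le\alpha|h|+\alpha<1$. Therefore
$$2\mathcal I\ge(1-\alpha)^2/\alpha^2.\tag{14}$$

**The event is likely.** Suppose that each column $c$ contains an entry $x_{i_c,c}\ge y_c\omega$. For any $L$, there is a first $c$ with $(i_c,c)\notin L$, because $|L|<N$. The vector attached to $(i_1,\ldots,i_c)$ satisfies
$$\frac{\langle x,z\rangle}{\omega}\ge\alpha\sqrt{E_{c-1}}+(1-\alpha^2)y_c\ge y+\alpha-\alpha^2(y+\alpha)>y.$$
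So the event in the theorem occurs; in particular, $\mathcal I<\infty$. The columns are independent, and column $c$ contains such an entry with probability $n^{1-y_c^2-o(1)}$. Hence
$$-\log\mathbb P\Big(\min_j\max_iZ_{ij}>y\omega\Big)\le\Big(\sum_{c=1}^N(y_c^2-1)+o(1)\Big)\log n.\tag{15}$$

**Summing the costs.** We have
$$\sum_c(y_c^2-1)=\int_0^1\sum_cy_c^2\,\mathbb 1_{\{y_c>\tau^{-1/2}\}}\,d\tau.$$
Fix $\tau\in(0,1)$. If the inner sum is nonzero, it equals $E_c$, where $c$ is the last index with $y_c>\tau^{-1/2}$. For that index $y_c>1$, so
$$\alpha\sqrt{E_{c-1}}=y+\alpha-y_c<y+\alpha-\tau^{-1/2}.$$
Adding $\alpha^2y_c^2\le\alpha^2(y+\alpha)^2$ to the square of this bound and integrating, we obtain from (13) that
$$\alpha^2\sum_c(y_c^2-1)\le\psi(y+\alpha)+\alpha^2(y+\alpha)^2.$$
Together with (14) and (15), this gives
$$\frac{-\log\mathbb P(\min_j\max_iZ_{ij}>y\omega)}{2\mathcal I\log n}\le\frac{\psi(y+\alpha)+\alpha^2(y+\alpha)^2}{(1-\alpha)^2}+o(1).$$
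The fraction on the right tends to $\psi(y)$ as $\alpha\downarrow0$. Choosing $\alpha$ small, and then $n$ large, completes the proof. ∎
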